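# Approximating Clique Interdiction on Interval Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shrink-expand framework of Hoang, Lendl and Wulf, an interdictor lowers the clique number of an interval graph by shrinking intervals to prescribed subintervals, subject to a budget. The problem is NP-hard. We ask how close to the optimal clique number OPT one can get in polynomial time without exceeding the budget. If all intervals are equally expensive to shrink, we achieve additive error $O(\log \mathrm{OPT})$. For arbitrary nonnegative costs, we achieve additive error $O(\mathrm{OPT}^{1/4}\log \mathrm{OPT})$, and we prove that the exponent $1/4$ is optimal under the Exponential Time Hypothesis. Both versions have a polynomial-time approximation scheme.

## 1 Introduction

An interdiction problem measures how much damage a limited attack can do to a graph parameter. Hoang, Lendl and Wulf [10] proposed a model of such attacks for interval graphs, in which an interval can be exchanged for a prescribed smaller or larger one. They solved the interdiction problems for shortest paths, the independence number and Hamiltonicity in polynomial time. The clique number is the exception: its interdiction problem is NP-complete and W[1]-hard with respect to the budget.

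Their reduction shows that it is hard to distinguish two consecutive values of the clique number. It does not tell us how much an efficient interdictor has to lose. In this paper we study this loss, and find that it depends on whether all intervals have the same price.

### 1.1 Shrinking at a Cost

We are given *original intervals* $I_1,\dots,I_n$, *replacement intervals* $I'_j\subseteq I_j$, rational *costs* $c_j\ge 0$, and a *budget* $k\ge0$. A replacement may be empty. For $X\subseteq[n]$, let $G_X$ be the interval graph that uses $I'_j$ for $j\in X$ and $I_j$ otherwise. We call $X$ *affordable* if $c(X):=\sum_{j\in X}c_j\le k$. The *clique interdiction problem* asks for
$$\mathrm{OPT}=\min\{\omega(G_X): X\text{ affordable}\}.$$
The problem of [10] is the case of *unit costs*, $c_j=1$ for all $j$.

Since interval graphs are perfect, the problem also has a scheduling interpretation. Every job occupies a fixed time interval and can be shortened at one or both ends for a fee. We wish to spend the budget so that as few machines as possible are needed.

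### 1.2 Related Work

With unit costs and empty replacements, the problem amounts to vertex deletion, which Diner et al. [7] solved in polynomial time. Honorato-Droguett et al. [12] study the destruction of cliques by shifting unit intervals.

Shrinking $I_j$ frees the set $I_j\setminus I'_j$, a union of at most two intervals. Covering points by such sets was studied by Hochbaum and Levin [11] and by Chekuri and Inamdar [6]. Their algorithms approximate the cost of the cover, which in our setting means exceeding the budget. Alimi et al. [1] give an approximation scheme that respects a budget, for single intervals and the different objective of satisfying as many demands as possible.

We know of no earlier work on approximating the clique number in the shrink-expand framework. The closest results come from discrepancy theory. Single intervals can be balanced with error one [2]. A fixed number of permutations can be balanced with error $O(\log n)$ [4], and this is tight for three permutations [16]. Eisenbrand et al. [9] used permutation discrepancy to round linear programs for bin packing. Combined with the rounding method of Lovász et al. [14], these tools yield clique number $\mathrm{OPT}+O(\log n)$. This error can be much larger than OPT itself.

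### 1.3 Our Contribution

We obtain errors that do not depend on $n$. Let $\mathrm{LP}\le\mathrm{OPT}$ be the value of the natural linear relaxation, defined in Section 2. Throughout, $\log x$ stands for $\log_2(2x)$.

**Theorem 1.** *There are deterministic polynomial-time algorithms that find an affordable set $X$ with*

- *(a) $\omega(G_X)\le \mathrm{LP}+O(\log \mathrm{LP})$, for unit costs;*
- *(b) $\omega(G_X)\le \mathrm{LP}+O(\mathrm{LP}^{1/4}\log \mathrm{LP})$, for arbitrary costs;*
- *(c) $\omega(G_X)\le(1+\varepsilon)\mathrm{OPT}$, for arbitrary costs and any fixed $\varepsilon>0$.*

The exponent in (b) is best possible under the Exponential Time Hypothesis (ETH). Relative to LP, it is best possible unconditionally.

**Theorem 2.**

- *(a) Assume ETH. There is a constant $C$ such that, for arbitrary costs, no deterministic polynomial-time algorithm always finds an affordable $X$ with $\omega(G_X)\le \mathrm{OPT}+O(\mathrm{OPT}^{1/4}/\log^C\mathrm{OPT})$.*
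- *(b) For arbitrary costs, there are instances with arbitrarily large OPT and $\mathrm{OPT}-\mathrm{LP}=\Omega(\mathrm{OPT}^{1/4}/\sqrt{\log \mathrm{OPT}})$.*
- *(c) For unit costs, there are instances with arbitrarily large OPT and $\mathrm{OPT}-\mathrm{LP}=\Omega(\log\mathrm{OPT})$.*

| Costs | Error of our algorithm | Lower bound on the LP gap | Error impossible under ETH |
|---|---|---|---|
| unit | $O(\log \mathrm{OPT})$ | $\Omega(\log \mathrm{OPT})$ | not treated here |
| arbitrary | $O(\mathrm{OPT}^{1/4}\log \mathrm{OPT})$ | $\Omega(\mathrm{OPT}^{1/4}/\sqrt{\log \mathrm{OPT}})$ | $O(\mathrm{OPT}^{1/4}/\log^C \mathrm{OPT})$ |

*Table 1. Summary of the bounds.*

## 2 Preliminaries

We refer to an index $j$ as a *pair*. Its *hull* is $I_j=[a_j,b_j]$, which we may assume to be nonempty, and its *support* is $S_j=I_j\setminus I'_j$. Its *events* are the at most four start- and endpoints of $I_j$ and $I'_j=[a'_j,b'_j]$.

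The *ply* of a family $F\subseteq[n]$ is the largest number of its hulls with a common point. Greedy coloring splits a family of ply $w$ into $w$ classes of pairwise disjoint hulls.

For $y\in[0,1]^n$, we read $y_j$ as the extent to which $I_j$ is left unshrunk, and define
$$\operatorname{load}_y(p)=|\{j:p\in I'_j\}|+\sum_{j:\,p\in S_j}y_j \qquad(p\in\mathbb R).$$
If $y$ is the indicator vector of $[n]\setminus X$, then $\omega(G_X)=\max\{1,\max_p\operatorname{load}_y(p)\}$. The relaxation is
$$\mathrm{LP}=\min\Big\{T\ge1:\ y\in[0,1]^n,\ \sum_jc_j(1-y_j)\le k,\ \operatorname{load}_y(p)\le T\text{ for all }p\Big\}.$$
It has $O(n)$ distinct constraints.

For the algorithms we assume that all events are distinct. To achieve this, extend all nonempty intervals slightly at both ends, each original by more than its replacement. This changes neither the graphs $G_X$ nor the maximum load of any $y$.

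A *signing* of $F$ is a vector $\chi\in\{-1,1\}^F$. We write $\chi(p)=\sum_{j\in F:\,p\in S_j}\chi_j$. The signing is *$D$-good* if
$$\sum_{j\in F}c_j\chi_j\ge0\qquad\text{and}\qquad \chi(p)\le D\ \text{ for all }p.$$

**Lemma 1.** *For any family of $s$ pairs, a signing with $|\chi(p)|=O(\log s)$ for all $p$ can be found in polynomial time.*

*Proof.* Bohus [4] showed that for any fixed number of orderings of $s$ elements, one can find in polynomial time signs whose sum on every prefix of every ordering is $O(\log s)$ in absolute value. Put $a'_j=b'_j=\infty$ if $I'_j$ is empty. Then
$$\mathbf 1[p\in S_j]=\mathbf 1[a_j\le p]-\mathbf 1[a'_j\le p]+\mathbf 1[b'_j<p]-\mathbf 1[b_j<p],$$
so it suffices to order the pairs by each of their four events. ∎

## 3 Approximation Algorithms

This section proves Theorem 1. We first reduce the rounding of the relaxation to finding good signings, and show that a signing may fail on a small part of the total cost. We then construct signings, first for unit costs and then in general.

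### 3.1 From Signings to Solutions

The first lemma adapts the digit-by-digit rounding of [14].

**Lemma 2.** *Let $g(w)=C\log w$ or $g(w)=Cw^{1/4}\log w$, for a constant $C$. Suppose that every family of ply $w$ has a $g(w)$-good signing that can be found in polynomial time. Then an affordable $X$ with $\omega(G_X)\le\mathrm{LP}+O(g(\mathrm{LP}))$ can be found in polynomial time.*

*Proof.* Take an optimal $y$ and round its entries up to multiples of $2^{-q}$, where $q=\lceil\log_2n\rceil$. The budget constraint still holds, and all loads are at most $T_q:=\mathrm{LP}+1$.

For $\ell=q,\dots,1$, suppose that all entries are multiples of $2^{-\ell}$ and all loads are at most $T_\ell$. Let $F$ consist of the pairs with $2^\ell y_j$ odd. Each of them contributes at least $2^{-\ell}$ to the load everywhere on its hull. Hence $F$ has ply at most $2^\ell T_\ell$.

Take a good signing $\chi$ of $F$ and add $2^{-\ell}\chi_j$ to $y_j$ for all $j\in F$. The budget constraint is preserved, and all entries become multiples of $2^{-(\ell-1)}$ in $[0,1]$. Since $g(aw)=O(\sqrt a\,g(w))$ for $a,w\ge1$, the new loads are at most
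$$T_{\ell-1}:=T_\ell+2^{-\ell}g(2^\ell T_\ell)=T_\ell+O(2^{-\ell/2}g(T_\ell)).$$
As $g(T)=O(T)$, we have $T_{\ell-1}\le(1+O(2^{-\ell/2}))T_\ell$, so $T_\ell=O(\mathrm{LP})$ for all $\ell$. Summing the increments gives $T_0=\mathrm{LP}+O(g(\mathrm{LP}))$. The final $y$ is integral. ∎

Suppose that $F$ is partitioned into an ordered list of *groups* $F_1,\dots,F_s$. Let $\chi^i$ be the restriction of a signing $\chi$ to $F_1\cup\dots\cup F_i$. For $D\ge0$, we call $F_i$ *$D$-safe* if $|\chi^i(p)|\le D$ for every $p$ in the support of a pair of $F_i$.

**Lemma 3.** *Let $F$ have ply at most $w$. If the groups that are not $D$-safe have total cost at most $c(F)/(2w)$, then $\chi$ can be turned into a $(D+2)$-good signing in polynomial time.*

*Proof.* Negating $\chi$ does not affect safety, so assume $\sum c_j\chi_j\ge0$. Change all signs in unsafe groups to $-1$.

Fix $p$, and let $F_i$ be the last safe group with a support containing $p$. The groups up to $F_i$ contributed at most $D$ at $p$ before the change, and they contribute no more now. Later groups contribute at most $0$. If no such $F_i$ exists, the whole sum is at most $0$. Thus $\chi(p)\le D$ everywhere.

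We now have $\sum c_j\chi_j\ge-c(F)/w$. If this sum is negative, the pairs with sign $-1$ cost more than $c(F)/2$. Among them is a class of pairwise disjoint hulls of cost at least $c(F)/(2w)$. Giving this class the sign $+1$ makes the sum nonnegative and raises each $\chi(p)$ by at most $2$. ∎

### 3.2 Unit Costs

*Proof of Theorem 1(a).* Let $F$ have ply $w$. Cut the line just after every $8w^2$-th event of $F$. There are at most $4|F|/(8w^2)$ cuts, so at most $|F|/(2w)$ hulls contain a cut. These pairs form the last group.

Every piece of the line gives one further group, consisting of the at most $8w^2$ pairs inside it. Sign each such group by Lemma 1, and sign the last group arbitrarily. The pieces are disjoint, so all groups except the last are $O(\log w)$-safe. Lemmas 3 and 2 complete the proof. ∎

### 3.3 Arbitrary Costs

**The idea.** With arbitrary costs, the few pairs that contain a cut may carry almost all of the cost. We therefore decompose $F$ differently. Call a family *$\Delta$-thin* if it can be ordered so that each hull contains at most $\Delta$ events of earlier pairs.

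In a thin family, the error made so far is nearly constant on the next hull. We can counteract it and keep it near $\sqrt\Delta$. The rest of $F$ splits into small clusters, of which only $O(1+w/\Delta)$ affect any point. Their errors behave like a random walk and stay near $\sqrt{w/\Delta}$. The two bounds meet at $w^{1/4}$.

**Lemma 4.** *Let $F$ have ply at most $w$, let $\Delta\ge1$, and put $M=36w^2$. In polynomial time, $F$ can be partitioned into a $\Delta$-thin family $L$ and clusters $B_1,\dots,B_s$. Each cluster comes with a closed interval, its span, containing all its hulls, such that*

- *(i) the span of $B_i$ contains at most $4M$ events of $B_1\cup\dots\cup B_i$;*
- *(ii) every point lies in at most $32w/\Delta+4$ spans.*

*Proof.* We remove pairs from $F$ in rounds $\ell=0,1,\dots$, until none is left. A round has two steps.

1. While some remaining hull contains at most $\Delta$ events of other remaining pairs, move its pair to $L$. Let $H_\ell$ be the family that then remains.
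2. Call a pair of $H_\ell$ *short* if its hull contains at most $2M$ events of $H_\ell$. Remove all short pairs simultaneously.

The reverse order of removal shows that $L$ is $\Delta$-thin.

To form the clusters of round $\ell$, divide the sorted events of $H_\ell$ into segments of $2M$ events, the last possibly shorter. The short pairs whose hulls start in one segment form a cluster. Its span is the convex hull of this segment and the next one, if there is one. List the clusters by decreasing round.

All pairs in clusters of round $\ell$ or later belong to $H_\ell$, which proves (i). A point lies in at most two spans of each round. For (ii), it remains to bound the number of rounds. For an interval $Z$, let $\nu(Z)$ be the number of pairs of $F$ whose hull contains $Z$.

**Claim.** *If a closed interval $Z$ contains at least $M$ events of $H_{\ell+1}$, then some closed interval $Z'\subseteq Z$ contains at least $M$ events of $H_\ell$ and satisfies $\nu(Z')\ge \nu(Z)+\Delta/16$.*

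*Proof of the claim.* At least $9w^2$ pairs of $H_{\ell+1}$ have an event in $Z$. At most $2w$ of their hulls contain an end of $Z$, so at least $7w^2$ lie inside $Z$. Among these are $7w\ge4w+3$ pairwise disjoint hulls. Set the leftmost and the rightmost aside.

The pairs counted by $\nu(Z)$ have at most $4w$ events. So one of the other disjoint hulls contains none of these events. Inside it, choose an inclusion-minimal hull $J$ of $H_{\ell+1}$.

By step 1, more than $\Delta/4$ other pairs of $H_{\ell+1}$ have an event in $J$. None of them is counted by $\nu(Z)$. By minimality of $J$, each of their hulls contains an end of $J$. Thus more than $\Delta/8$ of them contain the same end $z$.

These pairs were not short in round $\ell$, so each hull contains at least $M$ events of $H_\ell$ on one side of $z$. More than $\Delta/16$ of them do so on the same side. Let $Z'$ extend from $z$ to the $M$-th event of $H_\ell$ on that side. All these hulls contain $Z'$.

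Finally, the two hulls set aside lie in $Z$ on opposite sides of $z$, and each contains more than $2M$ events of $H_\ell$. Hence $Z'\subseteq Z$, and the claim follows. ■

If $H_\ell\neq\emptyset$ with $\ell\ge1$, then any of its hulls contains at least $M$ events of $H_{\ell-1}$. Applying the claim $\ell-1$ times gives $(\ell-1)\Delta/16\le w$. So at most $16w/\Delta+2$ rounds produce clusters, which proves (ii). ∎

To imitate random signs deterministically, we use a weighted form of Spencer's hyperbolic cosine method [17]. Signs $\sigma_1,\dots,\sigma_s$ are chosen in order. Before $\sigma_i$ is chosen, we are given a *bias* $\beta_i\in[-1,1]$, which may depend on the earlier signs. A *test* is a vector $u\in\mathbb Z^s$ with a nonnegative weight, both known in advance. For a parameter $\Lambda\ge1$, the test *fails* if
$$\Big|\sum_iu_i(\sigma_i-\beta_i)\Big|>\Lambda\|u\|_2 .$$

**Lemma 5.** *The signs can be chosen, in time polynomial in the input size and $\Lambda$, so that the failing tests carry at most a fraction $3e^{-\Lambda^2/2}$ of the total weight.*

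*Proof.* Zero vectors never fail. Scale the other tests to unit length, and let $z_u$ be the weight of $u$. Define
$$\Phi_i=\sum_u 2z_u\cosh\Big(\Lambda\sum_{h\le i}u_h(\sigma_h-\beta_h)\Big)\exp\Big(\frac{\Lambda^2}2\sum_{h>i}u_h^2-\Lambda^2\Big).$$
A random sign $\sigma_i$ with mean $\beta_i$ satisfies $\mathbb E\,e^{\lambda(\sigma_i-\beta_i)}\le e^{\lambda^2/2}$ for all real $\lambda$, by Hoeffding's lemma. So one choice of $\sigma_i$ gives $\Phi_i\le\Phi_{i-1}$.

We evaluate both choices with relative error at most $1/(10s)$ and take the smaller value. This ensures $\Phi_s\le\frac32\Phi_0=3e^{-\Lambda^2/2}\sum_u z_u$. Every failing test contributes at least its weight to $\Phi_s$. ∎

For a given $w$, fix an integer $\Lambda=O(\sqrt{\log w})$ such that $Q:=288\Lambda^2w^2$ satisfies $3Qe^{-\Lambda^2/2}\le1/(2w)$. Put
$$r=\lceil w^{1/4}\rceil,\qquad \Delta=\Lambda^2r^2 .$$
We use Lemmas 3 and 5 together as follows. Every group receives at most $Q$ tests, each weighted by the cost of the group. We design them so that the group is $D$-safe whenever all its tests pass. By Lemma 5, the unsafe groups then carry at most a fraction $1/(2w)$ of the cost. Lemma 3 yields a $(D+2)$-good signing.

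**Lemma 6.** *A $\Delta$-thin family of ply at most $w$, given with its order, has an $O(w^{1/4}\log w)$-good signing that can be found in polynomial time.*

*Proof.* Number the pairs $1,\dots,s$ in the given order. Each pair is a group, and $\chi_j=\sigma_j$. The bias opposes the current error at the startpoint of the hull:
$$\beta_j=-\tfrac1r\operatorname{sgn}\chi^{j-1}(a_j).$$

Fix $j$. The events of the pairs $1,\dots,j$ divide $I_j$ into at most $2(\Delta+4)$ points and open segments. Membership in $S_1,\dots,S_j$ is constant on each of these pieces. Choose a representative $p$ from each piece that lies in $S_j$. For every such $p$ and every $i\le j$ with $p\in S_i$, give pair $j$ two tests:

- $u_h=\mathbf 1[p\in S_h]-\mathbf 1[a_i\in S_h]$ for $h<i$;
- $u_h=\mathbf 1[p\in S_h]$ for $i\le h\le j$.

All other entries are zero. There are at most $4w(\Delta+4)\le Q$ such tests. Suppose that they all pass, and fix $p$.

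Both $p$ and $a_i$ lie in $I_i$. So the first test has $u_h\ne0$ only if $h$ has an event in $I_i$, which holds for at most $\Delta$ indices $h<i$. Consequently, for all $i\le j$ with $p\in S_i$,
$$|\chi^{i-1}(p)-\chi^{i-1}(a_i)|\le\Lambda\sqrt\Delta+\Delta/r=2\Lambda^2r. \tag{1}$$

Let $i\le j$ be the last index with $p\in S_i$ and $\chi^{i-1}(p)\le2\Lambda^2r$. It exists, since the first index with $p\in S_i$ qualifies. Let $q$ be the number of indices $h\in\{i,\dots,j\}$ with $p\in S_h$. For each of them other than $i$, inequality (1) gives $\chi^{h-1}(a_h)>0$, so $\beta_h=-1/r$. The second test now gives
$$\chi^j(p)\le2\Lambda^2r+\Lambda\sqrt q+\frac{2-q}{r}\le2\Lambda^2r+\frac{\Lambda^2r}4+2\le5\Lambda^2r .$$
Symmetrically, $\chi^j(p)\ge-5\Lambda^2r$. Thus pair $j$ is $5\Lambda^2r$-safe, and $\Lambda^2r=O(w^{1/4}\log w)$. ∎

**Lemma 7.** *For this choice of $\Delta$, the union of the clusters of Lemma 4 has an $O(w^{1/4}\log w)$-good signing that can be found in polynomial time.*

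*Proof.* The groups are the clusters. By property (i), each has $O(w^2)$ pairs. Lemma 1 gives a signing $\psi_i$ of $B_i$ with $|\psi_i(p)|=O(\log w)$. We sign $B_i$ by $\sigma_i\psi_i$, and all biases are zero.

By (i), the events of $B_1\cup\dots\cup B_i$ divide the span of $B_i$ into at most $8M\le Q$ pieces, not counting pieces outside the convex hull of these events. For a representative $p$ of each piece, give $B_i$ the test with $u_h=\psi_h(p)$ for $h\le i$ and $u_h=0$ otherwise.

By (ii), this test has at most $32r^2/\Lambda^2+4$ nonzero entries. If it passes, then
$$|\chi^i(p)|\le\Lambda\|u\|_2=O((r+\Lambda)\log w)=O(w^{1/4}\log w).$$
So $B_i$ is $O(w^{1/4}\log w)$-safe if all its tests pass. ∎

*Proof of Theorem 1(b).* Decompose a family of ply $w$ by Lemma 4, and sign the two parts by Lemmas 6 and 7. The combined signing is $O(w^{1/4}\log w)$-good. Apply Lemma 2. ∎

### 3.4 An Approximation Scheme

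*Proof of Theorem 1(c).* For an integer $t\ge1$, a cheapest $X$ with $\omega(G_X)\le t$, if one exists, can be found in time $n^{O(t)}$ by sweeping over the events. The state is the set of unshrunk pairs whose hull contains the current point. This set has at most $t$ elements and determines the load at that point. We decide on pair $j$ at $a_j$, discard states of load greater than $t$, and store the least cost of reaching each state.

If LP exceeds a suitable constant depending on $\varepsilon$, part (b) has error at most $\varepsilon\,\mathrm{LP}$. Otherwise, part (b) bounds OPT by a constant, and the sweep solves the problem exactly. ∎

## 4 Lower Bounds

This section proves Theorem 2. We first describe a discrete model for building instances, and use it to settle unit costs. We then encode a formula in this model and analyze the encoding along a random path in a tree.

### 4.1 Slot Systems

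A *slot system* consists of consecutive integers called *slots*, a *target* $b(p)\in\mathbb N_0$ for each slot $p$, and a set of *items*. Each item *covers* a nonempty set of slots, which is the union of at most two runs of consecutive slots. Its *hull* is the smallest run containing these slots, and its *gap* is the uncovered part of the hull. For a vector $y$ on the items, the *excess* is
$$e_y(p)=\sum_{j\text{ covers }p}y_j-b(p).$$

Let $t$ be a positive integer that, for every $p$, is at least $b(p)$ plus the number of hulls containing $p$. For item $j$, let $I_j$ and $I'_j$ be its hull and its gap, regarded as real intervals and extended by $1/4$ at both ends. An empty gap gives $I'_j=\emptyset$.

As in [10], we pad with pairs whose two intervals are equal. At slot $p$, we add such pairs with the interval $[p-\frac14,p+\frac14]$ until exactly $t-b(p)$ replacement intervals contain $p$. Every interval that contains a point also contains the nearest integer. Therefore
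$$\max_p\operatorname{load}_y(p)=t+\max_{p\text{ slot}}e_y(p)\le 2t. \tag{2}$$

*Proof of Theorem 2(c).* For $s=3^d$, Newman and Nikolov [16, Lemma 2] give three permutations of $[s]$ with the following property. For any signs with positive total sum, some prefix of one of the permutations has sum at least $(d+3)/3$.

Use the $3s$ nonempty prefixes as slots. List those of the first permutation by increasing length, those of the second by decreasing length, and those of the third by increasing length. Item $j\in[s]$ covers the prefixes containing $j$, which form at most two runs. A prefix of length $i$ has target $\lfloor i/2\rfloor$. Take $t=2s$, unit costs and $k=(s-1)/2$.

Setting $y_j=(s+1)/(2s)$ on the items, and leaving the padding unshrunk, shows $\mathrm{LP}\le t+1$. An affordable set leaves more than half of the items unshrunk. Giving these the sign $+1$, we find a slot of excess at least $(d+3)/6$. Hence $\mathrm{OPT}-\mathrm{LP}\ge(d-3)/6=\Omega(\log \mathrm{OPT})$. ∎

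Costs allow us to penalize negative excess as well. Let $\mu$ be a rational probability distribution on the slots. Let the cost of an item be the probability of the set of slots it covers. Give the padding cost $0$, and put $k=\sum_jc_j-\mathbb E_\mu b$.

**Lemma 8.** *Suppose that some vector $y$ with entries in $[0,1]$ satisfies $0\le e_y\le1$ on all slots. Then $k\ge0$, and the following hold.*

- *(i) $\mathrm{LP}\le t+1$. If $y$ is integral, then also $\mathrm{OPT}\le t+1$.*
- *(ii) If $\mathbb E_\mu|e_{y'}|\ge D$ for every 0/1 vector $y'$, then $\mathrm{OPT}\ge t+D/2$.*

*Proof.* For every vector $y'$, the budget constraint is equivalent to $\mathbb E_\mu e_{y'}\ge0$. With (2), this gives $k\ge0$ and (i). If $\mathbb E_\mu e_{y'}\ge0$ and $\mathbb E_\mu|e_{y'}|\ge D$, then the positive part of $e_{y'}$ has mean at least $D/2$. This gives (ii). ∎

### 4.2 Encoding a Formula

**The idea.** We arrange the slots along a tree so that the excess at a random leaf is determined by $m^2$ coin flips. The solution chooses the probability of each coin. A satisfying assignment lets it make all coins deterministic. If the formula is far from satisfiable, a constant fraction of the coins must be random, and the excess fluctuates by $\Omega(m)$. The ply will be roughly $m^4$.

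The coins are inspired by Hoffman's discrepancy example, which consists of the sibling sets and root-to-leaf paths of a tree (see [15]). Combining a gap instance with a discrepancy lower bound is an idea of Charikar et al. [5]. Groups of interchangeable intervals that carry numbers also appear in [1].

**The tree.** Let $\varphi$ have $N$ clauses, each with three literal occurrences, and let every variable occur. Let $m\ge2$ be a power of two. Let $h$ be the least odd positive integer with $2^h\ge m^2h$, and put $K=2^h$. Then $h\ge3$, $h=O(\log m)$, $m^2h\le K\le4m^2h$, and $m$ divides $K$.

The tree has $m$ *stages*. A stage begins with a *formula node*, which has one child, a *variable node*, for each variable of $\varphi$. The only child of a variable node is the root of a complete binary tree of height $hm$.

The nodes on levels $0,\dots,hm-1$ of this binary tree are *relay nodes*. Those whose level is divisible by $h$ are also called *coin nodes*. The nodes on level $hm$ are the formula nodes of the next stage or, in stage $m$, the *leaves* of the whole tree.

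**The slots.** Every node has a *header*, which is a list of slots. The *range* of a node is its header followed by the ranges of its children. The range of the root orders all slots. Each header ends with a *probe* slot, and before the probe it contains the following.

- At a formula node, there is one *clause slot* per clause.
- At a node for variable $x$, there are, in this order: one *occurrence slot* per occurrence of $\neg x$, one *negation slot*, one occurrence slot per positive occurrence of $x$, and $K/m$ *scaling slots*.
- At a relay node, there is one *edge slot* for each child that is a relay node. A coin node also has one *coin slot*.

The header of a leaf consists of its probe alone.

**The items.** The items come in *bundles*.

1. A node for variable $x$ has bundles $V_{\neg x}$ and $V_x$ of $m$ items each. Each covers the negation slot and the occurrence slots of its literal. The bundle $V_x$ also covers all scaling slots.
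2. Each occurrence slot has an *occurrence bundle* of $m$ items. They cover this slot and the slot of the corresponding clause in the parent's header.
3. Each clause slot has a *slack bundle* of $2m$ items that cover only this slot.
4. A relay node $v$ has a bundle $A_v$ of $K$ items. They cover the header of $v$ except for its probe, and one slot in the parent's header. On level $0$, this is a scaling slot, with $m$ items for each scaling slot. On other levels, it is the edge slot for $v$.
5. A coin node $v$ has a bundle $C_v$ with one item for each of its $K$ descendants $u$ at distance $h$. This item covers the coin slot of $v$ and the whole range of $u$.

Every item covers at most two runs. In the situation of item 5, we say that the slots in the range of $u$ are covered *from above*. Every other covering is *local*.

**The targets.** The *local target* is $2m$ for clause slots, $m$ for occurrence, negation and scaling slots, $K$ for edge and coin slots, and $0$ for probes. If $d(p)$ items cover $p$ from above, then $b(p)$ is its local target plus $\lfloor d(p)/2\rfloor$.

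The *residual* $\rho_y(p)$ is the sum of $y$ over the items covering $p$ locally, minus the local target. All slots of a header are covered from above by the same items. So, if $p^*$ is the probe in the header of $p$,
$$\rho_y(p)=e_y(p)-e_y(p^*). \tag{3}$$

**Lemma 9.** *The slot system has size $2^{O(m^2\log m+m\log N)}$, and we can choose $t$ with $m^4\le t=O(Nm^2+m^4\log^2m)$.*

*Proof.* Each stage multiplies the number of formula nodes by at most $3N2^{hm}$, which gives the size bound.

Assign every item to the highest node whose header it meets. Its hull lies in the range of that node. A formula node receives $5Nm$ items, a variable node $2m+K$, and a relay node at most $3K$. The nodes whose range contains a given slot lie on one root-to-leaf path. Hence a slot lies in at most $5Nm^2+m(2m+K)+3Khm^2$ hulls. All targets are at most $K+m^2$. Let $t$ be the sum of these two bounds. ∎

**Lemma 10.** *There is a vector $y$ with entries in $[0,1]$ and $0\le e_y\le1$ on all slots. If $\varphi$ is satisfiable, it can be chosen integral.*

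*Proof.* Put $y=1/4$ on slack bundles and $y=1/2$ elsewhere. All residuals vanish, so $e_y(p)=d(p)/2-\lfloor d(p)/2\rfloor$.

Now fix a satisfying assignment. To *take* an item means to set its entry to $1$. All other entries are $0$. Take $V_\lambda$ if the literal $\lambda$ is true, and take an occurrence bundle if its literal is false. A clause has at most two false literals, so its slot can be filled up to $2m$ with slack items.

On level $0$, take $A_v$ exactly if $V_x$ is not taken. On other levels, take $A_v$ exactly if the corresponding bundle of the parent is not taken. Take $C_v$ exactly if $A_v$ is not taken. Again all residuals vanish.

Since $h$ is odd, the bundles $C_v$ along a path through one stage are alternately taken and not taken. Their number $m$ is even. So either $\lfloor d(p)/2\rfloor$ or $\lceil d(p)/2\rceil$ of the items covering $p$ from above are taken. ∎

### 4.3 Formulas That Are Far from Satisfiable

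Choose a random root-to-leaf path as follows. At a formula node, pick one of the $3N$ literal occurrences uniformly and go to the node of its variable. At a relay node, go to a uniformly random child. Independently, pick a uniformly random stage. In this stage, consider six random slots:

- $P_1$, the clause slot of the picked occurrence;
- $P_2$, its occurrence slot;
- $P_3$, the negation slot of its variable;
- $P_4$, a uniformly random scaling slot of this variable;
- $P_5$, a uniformly random one of the $hm-1$ edge slots for the relay nodes on the path;
- $P_6$, a uniformly random one of the $m$ coin slots on the path.

Let $P_0$ be the probe of the leaf. We define $\mu$ as the average of the distributions of the thirteen slots $P_0,P_1,\dots,P_6,P_1^*,\dots,P_6^*$. It can be computed in time polynomial in the size of the slot system.

**Lemma 11.** *For every $\gamma>0$ there is a $\kappa>0$ with the following property. If every assignment violates at least $\gamma N$ clauses of $\varphi$, then $\mathbb E_\mu|e_y|\ge\kappa m$ for every 0/1 vector $y$.*

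*Proof.* Fix $y$, omit it from the notation, and put $\eta=13\,\mathbb E_\mu|e|$. By (3),
$$\mathbb E|e(P_0)|\le\eta,\qquad \mathbb E|\rho(P_i)|\le\eta\quad(i=1,\dots,6). \tag{4}$$
We may assume $\eta\le\gamma m/60$, since otherwise we are done.

*Step 1: the variables are fractional.* Fix a formula node. Let $\theta_x$ be the fraction of $V_x$ that is taken, and let $\delta_x=\min\{\theta_x,1-\theta_x\}$. Consider the assignment that makes $x$ true exactly if $\theta_x>1/2$.

Let $o$ be an occurrence of a false literal $\lambda$, with variable $x(o)$. Write $\rho_o$ for the residual of its occurrence slot and $\rho'_o$ for that of the negation slot. At most $m\delta_{x(o)}+|\rho'_o|$ items of $V_\lambda$ are taken. Hence at least $m-m\delta_{x(o)}-|\rho'_o|-|\rho_o|$ items of the occurrence bundle are taken.

For a clause with slot $p$, at most $2m+|\rho(p)|$ items of its three occurrence bundles are taken. So every violated clause satisfies
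$$m\le|\rho(p)|+\sum_{o}\big(m\delta_{x(o)}+|\rho'_o|+|\rho_o|\big),$$
where the sum is over its three occurrences.

Average over all clauses and over the formula node of the random stage. With $x$ denoting the variable on the path in that stage, (4) gives
$$\gamma\le3\,\mathbb E\delta_x+7\eta/m. \tag{5}$$

*Step 2: the coins are fractional and come in complementary pairs.* Let $\alpha_v$ and $q_v$ be the fractions of $A_v$ and $C_v$ that are taken. For the node $v$ on level $0$ below $x$, the number $m(\theta_x+\alpha_v-1)$ is the average residual of the scaling slots. In the random stage we therefore have
$$\mathbb E|\theta_x+\alpha_v-1|\le\eta/m. \tag{6}$$
For the edge slot $p$ of a child $u$ of $v$, and for the coin slot $p'$ of $v$,
$$\alpha_v+\alpha_u-1=\rho(p)/K,\qquad \alpha_v+q_v-1=\rho(p')/K. \tag{7}$$
Let $W$ be the sum of $|\rho|/K$ over the $hm-1$ edge slots and $m$ coin slots of the path in the random stage. By (4),
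$$\mathbb EW\le(hm-1+m)\eta/K\le2\eta/m. \tag{8}$$

Let $v_1,\dots,v_{m^2}$ be the coin nodes on the whole path, and write $q_i=q_{v_i}$. The function $f(z)=z(1-z)$ is 1-Lipschitz on $[0,1]$. It also satisfies $f(z)=f(1-z)$ and $f(\theta_x)\ge\delta_x/2$. Following (6) and (7) from the variable node to each coin node of a stage, and using (5) and (8), we obtain
$$\frac1{m^2}\sum_{i}\mathbb Ef(q_i)\ \ge\ \frac{\mathbb E\delta_x}2-\frac{3\eta}m\ \ge\ \frac\gamma6-\frac{5\eta}m\ \ge\ \frac\gamma{12}. \tag{9}$$

For odd $i$, the nodes $v_i$ and $v_{i+1}$ lie in the same stage, at odd distance $h$. By (7), $|q_i+q_{i+1}-1|$ is at most the sum of $|\rho|/K$ over their two coin slots and the $h$ edge slots between them. Different odd $i$ use different slots. Summing (8) over the $m$ stages gives
$$\mathbb E\Big|\sum_iq_i-\frac{m^2}2\Big|\le2\eta. \tag{10}$$

*Step 3: the excess at the leaf fluctuates.* Exactly one item of $C_{v_i}$ covers $P_0$. Let $\zeta_i\in\{0,1\}$ indicate whether it is taken. Given the path up to $v_i$, this item is uniformly distributed in $C_{v_i}$. So $\zeta_i$ has conditional mean $q_i$ and conditional variance $f(q_i)$.

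Thus $Z=\sum_i(\zeta_i-q_i)$ is a sum of $m^2$ martingale differences, each of absolute value at most $1$. By (9), $\mathbb EZ^2\ge\gamma m^2/12$. Integrating Azuma's inequality $\Pr(|Z|>z)\le2e^{-z^2/(2m^2)}$ gives $\mathbb EZ^4\le16m^4$. By Hölder's inequality,
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\Big(\frac\gamma{12}\Big)^{3/2}\frac m4 .$$
Finally, $e(P_0)=Z+\sum_iq_i-m^2/2$. So (4) and (10) give $\eta\ge\mathbb E|Z|-2\eta$, and hence $\eta\ge(\gamma/12)^{3/2}m/12$. ∎

### 4.4 Integrality Gap and Hardness

*Proof of Theorem 2(b).* Let $\varphi$ consist of all eight clauses on three variables, so that $\gamma=1/8$. Lemmas 8, 10 and 11 give $\mathrm{LP}\le t+1$ and $\mathrm{OPT}\ge t+\kappa m/2$. By Lemma 9 and (2), we have $m^4\le\mathrm{OPT}=O(m^4\log^2m)$. Thus $m=\Omega(\mathrm{OPT}^{1/4}/\sqrt{\log\mathrm{OPT}})$. ∎

For the hardness result we need two known facts.

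- Under ETH, satisfiability of 3-CNF formulas with $s$ clauses cannot be decided in time $2^{o(s)}$. This follows from the sparsification lemma [13].
- There are constants $\gamma,a>0$ and a polynomial-time reduction that maps a 3-CNF formula with $s$ clauses to one with $N=O(s\log^as)$ clauses. Satisfiable formulas remain satisfiable. If the input is unsatisfiable, every assignment violates at least $\gamma N$ clauses of the output. This is Dinur's quasilinear PCP theorem [8], which builds on [3].

*Proof of Theorem 2(a).* Given a formula with $s$ clauses, where $s$ is large, let $\varphi$ be the output of this reduction. Repeat literals if necessary so that every clause has three occurrences. Choose a power of two $m=\Theta(\sqrt s/\log s)$, and build the interdiction instance for $\varphi$ and $m$.

By Lemma 9, this takes time $2^{O(s/\log s)}$, and $m^4\le t=O(s^2\log^as)$. Hence $\log t=\Theta(\log s)$ and $t^{1/4}=O(m\log^{1+a/4}s)$. Put $C=2+a/4$. Since $t\le\mathrm{OPT}\le2t$, an error of $O(\mathrm{OPT}^{1/4}/\log^C\mathrm{OPT})$ is $o(m)$ on these instances.

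If the input formula is satisfiable, then $\mathrm{OPT}\le t+1$ by Lemmas 8 and 10. Otherwise $\mathrm{OPT}\ge t+\kappa m/2$ by Lemmas 8 and 11. A polynomial-time algorithm with error $o(m)$ distinguishes the two cases. It therefore decides satisfiability in time $2^{O(s/\log s)}$, contradicting ETH. ∎

## 5 Conclusion

Clique interdiction in the shrink-expand framework has an approximation scheme that respects the budget exactly. Under ETH, the best additive error achievable in polynomial time for arbitrary costs is $\mathrm{OPT}^{1/4}$, up to logarithmic factors. For unit costs, logarithmic error suffices, and this is optimal relative to the linear relaxation.

Theorem 2(a) cannot be strengthened to NP-hardness unless NP has quasipolynomial-time algorithms. Indeed, Lemma 1 and a global change of sign give $O(\log n)$-good signings, so the procedure of Lemma 2 achieves error $O(\log n)$. For fixed $\delta>0$, this is $O(\mathrm{OPT}^\delta)$ unless $\mathrm{OPT}\le(\log n)^{1/\delta}$. In that case the sweep of Section 3.4 finds an optimal solution in quasipolynomial time.

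The correct power of the logarithm for arbitrary costs remains open. We also do not know whether there is an approximation scheme with running time $f(\varepsilon)\,n^{O(1)}$.
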